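\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\dist}{\mathcal{E}}

\title{Sharp Limits on Planning with Epistemic Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic priors turn a variational free energy into Expected Free Energy (EFE) plus a complexity term. The EFE in this identity is evaluated under beliefs that the optimizer is free to change, so the inferred policy can differ from the EFE policy of the agent's own model. We determine how much of this discrepancy better priors could remove. For a choice among sensors with $n$ outcomes, the smallest worst-case error in the policy log-odds, over all model-independent priors, entropy corrections and variational families, is exactly $W((n-1)/e)$, where $W$ is the Lambert function. The priors of de Vries et al.\ attain this value. Yet for large $n$, every such scheme sometimes selects a clearly best sensor with essentially chance probability. Accuracy requires a larger weight on the complexity term or, equivalently, more copies of the rollout. We find the exact optimal error for every weight. A fixed error $\varepsilon$ takes weight about $(\log n)^2/(8\varepsilon)$ with the original priors, about $\log n$ with an optimal prior that we construct, and $\Theta(n/\log n)$ with priors that do not depend on the posterior. For general finite models, we determine the optimal error up to an additive constant.
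\end{abstract}

\textbf{Keywords:} Active Inference, Epistemic Priors, Expected Free Energy, Lower Bounds, Planning as Inference, Variational Inference

\tableofcontents

\section{Introduction}

An active inference agent scores a policy by the Expected Free Energy (EFE)\footnote{Abbreviations: Expected Free Energy (EFE), Variational Free Energy (VFE). Logarithms are natural.} of the future that its model predicts under that policy \citep{dacosta2020,friston2021}. \Citet{devries2025} showed that this score can be embedded in a single Variational Free Energy (VFE). If the model is multiplied by suitable \emph{epistemic priors}, which are functions of the variational posterior, then the VFE equals the average EFE plus a complexity term. Policy selection can then be handed to an inference engine.

The engine, however, has two ways to lower the EFE. It can choose a better policy, or it can believe that a given policy will turn out better than the model predicts. Only the complexity term opposes the second option. Subsequent work has revised the priors and added further entropy corrections \citep{nuijten2026a,nuijten2026b}. This raises the question of how close \emph{any} such revision can come to the EFE policy of the model.

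We answer this question for a class of objectives that allows an arbitrary functional of the posterior in place of the epistemic priors. On sensor selection problems, the original priors are exactly optimal in the worst case, and their error is nevertheless almost the entire range of the EFE. The obstacle is the unit weight of the complexity term. Once this weight exceeds the range of the EFE, a different prior makes the error decay exponentially. We also show that dependence on the posterior is essential for this saving, since ordinary priors need an exponentially larger weight.

Section~\ref{sec:setup} defines the objectives and the error measure, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} states four theorems, which Section~\ref{sec:discussion} interprets. The proofs are in the appendices.

\section{The Expected Free Energy Policy and Its Distortion}\label{sec:setup}

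All variables take finitely many values. There are $K\ge2$ policies $u$, and a rollout $z=(y,x,\theta)$ consists of observations, states and parameters. The variable $y$, which may be a whole sequence, takes $n\ge2$ values. A model is a distribution
\begin{equation}\label{eq:model}
p(u,z)=p(u)\,p_u(z),\qquad p_u(z)=p(x|u)\,p(y,\theta|x),
\end{equation}
with $p(u)>0$. We fix a preference distribution $\hat p(x)>0$. We write $H$ for entropy, $h$ for the binary entropy function, $I$ for mutual information and $D[\cdot,\cdot]$ for the Kullback--Leibler divergence.

Following \citet{devries2025}, the EFE of a rollout distribution $r(z)$ is
\begin{equation}\label{eq:G}
G(r)=\underbrace{D[r(x),\hat p(x)]}_{\text{risk}}
+\underbrace{H_r(y|x)}_{\text{ambiguity}}
-\underbrace{I_r(y;\theta|x)}_{\text{novelty}}.
\end{equation}
The last two terms combine to $H_r(y|x,\theta)$. The \emph{EFE policy} evaluates this cost under the predictions of the model:
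\begin{equation}\label{eq:pi}
\pi(u)\propto p(u)\exp\big(-G(p_u)\big).
\end{equation}

For a posterior $q(u,z)=q(u)q_u(z)$, consider the objective
\begin{equation}\label{eq:F}
F[q]=D[q(u),p(u)]+\beta\underbrace{\sum_u q(u)D[q_u,p_u]}_{\text{rollout complexity}}+\underbrace{\Phi[q]}_{\text{added priors}},\qquad \beta\ge1.
\end{equation}
Here $\Phi$ is any function with values in $(-\infty,\infty]$. It may depend on the alphabets, on $\beta$ and on $\hat p$, but not on the model \eqref{eq:model}, which includes the policy prior. A \emph{scheme of weight $\beta$} for a class of models consists of such a $\Phi$ and a choice, for each model in the class, of a minimizer $q^*$ with $F[q^*]$ finite.

Multiplying the model by preferences and by any posterior-dependent priors gives an objective of weight one. So does adding entropy corrections, or restricting $q$ to a fixed family by setting $\Phi=\infty$ outside it. The priors of \citet{devries2025} give the \emph{standard scheme}\footnote{Their identity uses posteriors in which $q(y,\theta|x,u)$ does not depend on $u$, as made explicit by \citet{nuijten2026a}. The restriction does not affect the resulting policy, because the same $q(y,\theta|x)$ is optimal for every $u$.}
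\begin{equation}\label{eq:standard}
\Phi[q]=\sum_u q(u)\,G(q_u),
\end{equation}
which they use with $\beta=1$.

An integer weight counts copies of the model. If $k$ copies of the rollout are attached to the same $u$, then $p_u$ enters the VFE only through $-kE_{\bar q}[\log p_u(z)]$, where $\bar q$ is the average of the $k$ single-copy marginals. Minimizing over everything else for a given $\bar q$ leaves an objective \eqref{eq:F} with $\beta=k$. Conversely, \eqref{eq:F} results from constraining the copies to be independent and identically distributed given $u$.

The \emph{distortion} of a scheme is its worst error in the policy log-odds over the class of models,
\begin{equation}\label{eq:dist}
\dist=\sup_p\,\max_{u,v}\left|\log\frac{q^*(u)}{q^*(v)}-\log\frac{\pi(u)}{\pi(v)}\right|,
\end{equation}
with $\dist=\infty$ if some $q^*(u)$ vanishes.

Our exact results concern \emph{sensing problems}. In these models there is no parameter, and policy $u$ moves the agent to the state $x=u$, where it reads a sensor with an arbitrary positive distribution $p(y|x=u)$. We identify $p_u$ with this distribution, so that
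\begin{equation}\label{eq:sensing}
G(p_u)=-\log\hat p(u)+H(p_u).
\end{equation}
A lower bound for sensing problems holds for every class that contains them.

\section{Related Work}\label{sec:related}

\citet{millidge2021} questioned whether the EFE arises naturally from the VFE. After \citet{devries2025} introduced epistemic priors, \citet{nuijten2025} implemented them by alternating updates of priors and posteriors. \citet{subtype2025} rewrote the priors as entropy corrections in the sense of \citet{lazaro2024}. They noted the cancellation between ambiguity and novelty in \eqref{eq:G}, as well as a degeneracy of the resulting local objective.

The closest works are \citet{nuijten2026a}, who condition the ambiguity term on $\theta$ and minimize the objective numerically, and \citet{nuijten2026b}, who add a planning correction and derive message updates. Both objectives have the form \eqref{eq:F} with $\beta=1$, and their EFE agrees with \eqref{eq:sensing} on sensing problems. These works establish identities between objectives. We are not aware of an earlier lower bound on the policy error that covers all corrections, or of a proof that a particular correction is optimal. In another direction, \citet{kouw2026} replaces the priors by an information constraint.

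That planning as inference can be optimistic is well known \citep{levine2018,lazaro2024}. For this reason, \citet{world2026} hold the variational transition factor at the model. Such a constraint depends on $p$ and lies outside \eqref{eq:F}. Our results show that, at unit weight, no model-independent correction can in general replace constraints of this kind.

Several tools come from other fields. Our first lower bound is an envelope argument of the kind used in mechanism design \citep{rochet1987,milgrom2002}. The optimal prior is a Kullback--Leibler version of the double envelope of \citet{lasry1986}; see \citet{bauschke2018} for Bregman envelopes. The extremal relation between entropy and largest probability is classical \citep{feder1994}, as is the combination of Fano's inequality with a coupling \citep{zhang2007}. Replicated simulations appear in Bayesian design \citep{muller2004}.

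Finally, $n/\log n$ is the sample complexity of entropy estimation \citep{valiant2011,jiao2015,wu2016}. We borrow moment matching and a change of measure from \citet{wu2016}, and an estimator from \citet{acharya2017}. The estimation lower bound does not directly give ours, because exact inference computes the expectation of a prior factor regardless of its variance.

\section{The Limits of Epistemic Priors}\label{sec:results}

The main result gives the best achievable distortion for every weight. It is attained by the policy prior $\exp(-\phi_\beta(q_u))$, which absorbs the preferences and is defined by
\begin{equation}\label{eq:optimal}
\Phi[q]=\sum_u q(u)\,\phi_\beta(q_u),\qquad
\phi_\beta(q_u)=\sup_r\big\{G(r)-\beta D[q_u,r]\big\}.
\end{equation}
The supremum is over rollout distributions, restricted to $x=u$ in a sensing problem. We call \eqref{eq:optimal} the \emph{pessimistic scheme}.

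\begin{Theorem}[Optimal Distortion Theorem]\label{thm:exact}
The least distortion of a scheme of weight $\beta$ on sensing problems is
\begin{equation}\label{eq:Delta}
\Delta_\beta(n)=\max_{0\le t<1}\big\{h(t)+t\log(n-1)+\beta\log(1-t)\big\}.
\end{equation}
The pessimistic scheme attains it, and $0<\Delta_\beta(n)\le(n-1)e^{-\beta}$. For $\beta=1$, the standard scheme also attains it, and
\begin{equation}
\Delta_1(n)=W\Big(\frac{n-1}{e}\Big)=\log n-\log\log n-1+o(1),
\end{equation}
where $W(c)$ is the positive solution of $we^w=c$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

An error in log-odds could be harmless if it concerned only unlikely policies. The next theorem shows that it affects the decision itself.

\begin{Theorem}[Chance Level Theorem]\label{thm:chance}
Let $\hat p$ be uniform. For every scheme of weight $\beta$ and all $\delta,S>0$, there are a sensing problem and a policy $j$ such that $|\log(p(u)/p(v))|\le S$ for all $u,v$,
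\begin{equation}
G(p_u)-G(p_j)=\tanh(\delta/2)\log(n-1)\quad\text{for all }u\ne j,
\end{equation}
and
\begin{equation}
q^*(j)\le\frac1K+\frac{2\beta\delta}{S}.
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:chance}.
\end{proof}

For fixed $K$ and $\beta=o(\log n)$, take $\delta=(\beta^{-1}\log n)^{1/3}$ and $S=\beta\delta^2$. Then policy $j$ is better than every other by $(1-o(1))\log n$, and $\pi(j)\to1$. The scheme selects it with probability at most $1/K+o(1)$.

We next compare three ways of reaching a prescribed accuracy. A \emph{fixed prior on $k$ copies} is a factor $f(u,y_1,\dots,y_k)\ge0$ that depends on neither $p$ nor $q$. Exact inference with this factor returns
\begin{equation}\label{eq:fixed}
q^*(u)\propto p(u)\hat p(u)\sum_{y_1,\dots,y_k}f(u,y_1,\dots,y_k)\prod_{i=1}^kp_u(y_i).
\end{equation}
Additional hidden variables are covered, since they can be summed into $f$.

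\begin{Theorem}[Required Weight Theorem]\label{thm:weight}
Fix $\varepsilon>0$ and let $n\to\infty$. The least weight that gives distortion at most $\varepsilon$ on sensing problems is
\begin{subequations}
\begin{align}
&(1+o(1))\log n &&\text{for arbitrary schemes},\label{eq:wa}\\
&(1+o(1))\frac{(\log n)^2}{8\varepsilon} &&\text{for the standard scheme},\label{eq:wb}\\
&\Theta\Big(\frac{n}{\log n}\Big) &&\text{for fixed priors},\label{eq:wc}
\end{align}
\end{subequations}
where the constants in \eqref{eq:wc} depend only on $\varepsilon$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:weight}.
\end{proof}

With stochastic transitions and unknown parameters, the role of $\log n$ is taken by the range of the EFE. Define
\begin{equation}
L=\log\frac{n}{\min_x\hat p(x)},
\end{equation}
so that $0\le G\le L$, and
\begin{equation}\label{eq:psi}
\psi_\beta(L)=\max_{0<\lambda\le1}\{(1-\lambda)L+\beta\log\lambda\}
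=\begin{cases}L-\beta-\beta\log(L/\beta),&\beta\le L,\\0,&\beta>L.\end{cases}
\end{equation}

\begin{Theorem}[Threshold Theorem]\label{thm:general}
Suppose that $x$ takes at least two values, and consider all models \eqref{eq:model}. Every scheme of weight $\beta$ has
\begin{equation}\label{eq:genlow}
\dist\ge\psi_\beta(L)-2.
\end{equation}
The pessimistic scheme has
\begin{equation}\label{eq:genup}
\dist\le\psi_\beta(L)+4,
\end{equation}
and $\dist\le2e^{L+1-\beta}$ if $\beta\ge L+2$. For $\beta=1$, the standard scheme also satisfies \eqref{eq:genup}.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Interpretation of the Lower Bound}

Compare a noiseless sensor with one that emits uniform noise half of the time. Their EFEs differ by about $\frac12\log n$. Any belief about the first sensor can also be held about the second at an extra complexity of at most $\log2$, since the agent need only assume that the noise will not occur. The added priors see only the belief, and so cannot penalize this assumption. A scheme of weight $\beta$ therefore charges at most $\beta\log2$ for the noise.

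The same obstacle applies to novelty. Let $\theta$ be uniform on $\mathbb Z_n$, and let $y-\theta$ have distribution $a_u$ in state $x=u$, independently of $\theta$. All policies then have ambiguity $\log n$, and their novelty is $\log n-H(a_u)$. The differences in \eqref{eq:G} and the likelihood ratios equal those of a sensing problem. Hence the lower bounds of Theorems~\ref{thm:exact} and~\ref{thm:chance} hold with the same proofs.

\subsection{On the Weight of the Complexity Term}

The pessimistic prior offsets optimism by charging a belief for the worst model that could cheaply have given rise to it. The saving can be large. For twenty binary observations, $n=2^{20}$ and the best distortion at weight one is about $10.5$. The pessimistic scheme has distortion below $0.01$ at weight $19$. By \eqref{eq:renyi}, the standard scheme needs a weight above $2000$ for that accuracy.

The required weight grows linearly with the horizon, even for very simple dynamics. The proof of \eqref{eq:genlow} applies when the first action leads randomly to one of two absorbing states, of which one emits fair bits and the other a constant. Over $T$ steps, bounded distortion then requires $\beta\ge(1-o(1))T\log2$.

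\subsection{On the Independence of the Priors from the Model}

Some restriction on $\Phi$ is needed for any lower bound. The constraint $q_u=p_u$, added to \eqref{eq:standard}, returns $\pi$ exactly. Access to both $p(u)$ and $\hat p$ is also enough. On posteriors with all $q(u)>0$, take
\begin{equation}\label{eq:normalized}
\Phi[q]=\sum_uq(u)G(q_u)+\log\sum_up(u)e^{-G(q_u)}.
\end{equation}
This amounts to the customary softmax prior over policies. It turns \eqref{eq:F} into a sum of divergences that vanishes only at $q(u,z)=\pi(u)p_u(z)$. In particular, the normalizer of a posterior-dependent prior cannot in general be discarded as a constant.

The exact solution \eqref{eq:normalized} is fragile. Take $\beta=1$, $\delta=(\log n)^{-1/2}$ and $S=(\log n)^{-1/4}$ in Theorem~\ref{thm:chance}. Even a scheme designed for the uniform policy prior falls to chance level along policy priors that converge to uniform, while $\pi(j)\to1$.

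Moreover, the entropy-corrected objectives of Section~\ref{sec:related} use $\hat p$ only through the term $-E_q[\log\hat p(x)]$. In a sensing problem, such an objective depends on $p(u)$ and $\hat p(u)$ only through their product, as does $\pi$. For these objectives, the lower bound of Theorem~\ref{thm:exact} therefore holds with an exactly uniform policy prior and varying preferences.

\subsection{Limitations}

Our bounds are worst-case statements about agreement with \eqref{eq:pi}. They do not contradict the decomposition of \citet{devries2025} or good performance on particular tasks. The upper bounds in Theorem~\ref{thm:general} concern the EFE \eqref{eq:G}, and we have not proved them for the variant of \citet{nuijten2026a} with unknown parameters.

The theorems concern global minimizers. Appendix~\ref{app:chance} extends the lower bounds for sensing problems to Lipschitz branches of stationary points. We make no claim about discontinuous choices of local minima, or about iterations that freeze the priors between updates. Finally, weight is not running time. The prior \eqref{eq:optimal} involves an optimization over whole rollouts, and we do not provide a local message passing rule for it.

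\section{Conclusions}

At unit weight, the epistemic priors of \citet{devries2025} have exactly the least possible worst-case distortion on sensing problems, and are within an additive constant of it on general models. Further model-independent corrections therefore cannot make free energy minimization reproduce the EFE policy. Accuracy requires a complexity weight comparable to the range of the EFE. Beyond that threshold, a pessimistic prior gives exponentially small error.

\appendix

\section{Proof of the Optimal Distortion Theorem}\label{app:exact}

For distributions with the same support, let $D_\infty[a,b]=\log\max_z a(z)/b(z)$, with the maximum taken over that support. We first derive the theorem from two lemmas, which are stated and proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Lower bound.} Apply Lemma~\ref{lem:loop} to the sensors $(p_1,p_2)=(a,b)$ and $(r_1,r_2)=(b,a)$, with any other sensors fixed. This gives
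\begin{equation}
\dist\ge H(b)-H(a)-\beta D_\infty[a,b].
\end{equation}
Take $b=(1-t,\frac{t}{n-1},\dots,\frac{t}{n-1})$ with $0<t<1$, and let $a\to(1,0,\dots,0)$. The right side tends to the expression maximized in \eqref{eq:Delta}.

\emph{Upper bound.} Fix a positive sensor distribution $a$. The expression in \eqref{eq:gap} is linear in $q$, which ranges over a compact simplex. By \eqref{eq:sensing}, it is concave in $r$. The minimax theorem gives
\begin{equation}
V(a)-G(a)=\sup_{r>0}\big\{H(r)-H(a)-\beta D_\infty[a,r]\big\}.
\end{equation}
Put $\lambda=\exp(-D_\infty[a,r])$. Since $r\ge\lambda a$, there is a coupling of $Y\sim r$ and $Y'\sim a$ with $t=\Pr(Y\ne Y')\le1-\lambda$. By Fano's inequality,
\begin{equation}
H(r)-H(a)\le H(Y|Y')\le h(t)+t\log(n-1).
\end{equation}
Also $\beta\log\lambda\le\beta\log(1-t)$. Thus $0\le V-G\le\Delta_\beta(n)$, and Lemma~\ref{lem:local} gives $\dist\le\Delta_\beta(n)$.

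\emph{The standard scheme.} For $\beta=1$, we have
\begin{equation}
\min_q\{D[q,a]+H(q)\}=\min_q E_q[-\log a]=-\log\max_ya(y).
\end{equation}
With $t=1-\max_ya(y)$, it follows that $G(a)-V(a)=H(a)+\log(1-t)$. This is nonnegative, and it is at most $\Delta_1(n)$ by Fano's inequality.

\emph{Evaluation.} The expression in \eqref{eq:Delta} is positive for small $t>0$. Since $h(t)\le t\log(e/t)$ and $\log(1-t)\le-t$, it is at most $t\log\big(e^{1-\beta}(n-1)/t\big)$, whose maximum is $(n-1)e^{-\beta}$.

For $\beta=1$, the expression is the concave function $t\log\big((n-1)(1-t)/t\big)$. With $w=t/(1-t)$, its derivative vanishes when $\log((n-1)/w)=1+w$, that is, when $we^w=(n-1)/e$. Its value there is $t(1+w)=w$. The asymptotic formula follows from $w+\log w=\log(n-1)-1$.
\end{proof}

\begin{Lemma}[Comparison of two models]\label{lem:loop}
Suppose that a class contains the rollouts $(p_u)$ and $(r_u)$, each combined with every positive policy prior, and that $p_u$ and $r_u$ have the same support for each $u$. Every scheme of weight $\beta$ satisfies
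\begin{equation}
\begin{split}
2\dist\ge{}&G(r_1)-G(p_1)-\beta D_\infty[p_1,r_1]\\
&+G(p_2)-G(r_2)-\beta D_\infty[r_2,p_2].
\end{split}
\end{equation}
\end{Lemma}

\begin{proof}
Write the policy prior as $p(u)\propto e^{s_u}$ with $s\in\mathbb R^K$. Let $q^p_s$ be the selected minimizer for the rollouts $(p_u)$, and put $M_p(s)=\min_qF[q]-\log\sum_ue^{s_u}$. Then
\begin{equation}\label{eq:M}
M_p(s)=\min_q\Big\{\Psi[q]-\sum_uq(u)s_u-\beta\sum_{u,z}q(u,z)\log p_u(z)\Big\},
\end{equation}
where $\Psi$ collects $\Phi$ and the entropy terms and does not depend on the model. The function $M_p$ is finite and concave, with supergradient $(-q^p_s(u))_u$. Hence it is locally Lipschitz, and almost everywhere on each line parallel to the $u$-th axis,
\begin{equation}\label{eq:envelope}
\partial M_p/\partial s_u=-q^p_s(u).
\end{equation}
Inserting $q^p_s$ into the objective for $(r_u)$ gives
\begin{equation}\label{eq:swap}
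M_r(s)-M_p(s)\le\beta\sum_uq^p_s(u)D_\infty[p_u,r_u].
\end{equation}

Assume that $\dist<\infty$, so that $q^*(u)\le e^{\dist}\pi(u)$ for every model. Put $s(t)=(t,0,-R,\dots,-R)$. By \eqref{eq:envelope},
\begin{equation}\label{eq:area}
\begin{split}
\int_{-S}^S\big(q^p_{s(t)}(1)-q^r_{s(t)}(1)\big)\,dt
={}&(M_r-M_p)(s(S))\\&+(M_p-M_r)(s(-S)).
\end{split}
\end{equation}
Let $R\to\infty$ and then $S\to\infty$. The selected posteriors concentrate on policy $1$ at $s(S)$ and on policy $2$ at $s(-S)$. By \eqref{eq:swap} and its counterpart with $p$ and $r$ exchanged, the upper limit of the right side is at most $\beta D_\infty[p_1,r_1]+\beta D_\infty[r_2,p_2]$.

For the left side, let $\sigma(t)=1/(1+e^{-t})$. The definition of $\dist$ gives
\begin{subequations}
\begin{align}
q^p_{s(t)}(1)&\ge\sigma\big(t-G(p_1)+G(p_2)-\dist\big)-o(1),\\
q^r_{s(t)}(1)&\le\sigma\big(t-G(r_1)+G(r_2)+\dist\big).
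\end{align}
\end{subequations}
The $o(1)$ term is the mass of the policies $u\ge3$, which vanishes uniformly in $t$ as $R\to\infty$. Since $\int_{\mathbb R}(\sigma(t+c)-\sigma(t+c'))\,dt=c-c'$, the lower limit of the left side of \eqref{eq:area} is at least
$G(r_1)-G(p_1)+G(p_2)-G(r_2)-2\dist$.
\end{proof}

\begin{Lemma}[Schemes that score each policy separately]\label{lem:local}
Let $\phi=G$ for the standard scheme and $\phi=\phi_\beta$ for the pessimistic scheme. Put
\begin{equation}
V(a)=\min_q\{\beta D[q,a]+\phi(q)\},
\end{equation}
where $a$ and $q$ are rollout distributions. Then $q^*(u)\propto p(u)e^{-V(p_u)}$, and so $\dist\le\sup(V-G)-\inf(V-G)$.

For the standard scheme, $V\le G$. For the pessimistic scheme, $V\ge G$, the function $V$ is lower semicontinuous, and for positive $a$,
\begin{equation}\label{eq:gap}
V(a)-G(a)=\min_q\sup_{r>0}\Big\{G(r)-G(a)+\beta E_q\Big[\log\frac ra\Big]\Big\}.
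\end{equation}
\end{Lemma}

\begin{proof}
Since $G$ is continuous, restricting \eqref{eq:optimal} to positive $r$ does not change the supremum. Thus $\phi_\beta$ is a supremum of continuous functions. It is lower semicontinuous and lies between $G$ and $\max G$. Joint lower semicontinuity of $D$ and compactness show that the minimum defining $V$ is attained and that $V$ is lower semicontinuous.

Minimizing \eqref{eq:F} over each $q_u$ leaves $D[q(u),p(u)]+\sum_uq(u)V(p_u)$, which gives the formula for $q^*(u)$. Taking $q=a$ gives $V\le G$ for the standard scheme. Taking $r=a$ in \eqref{eq:optimal} gives $V\ge G$ for the pessimistic scheme. Finally, \eqref{eq:gap} follows from $D[q,a]-D[q,r]=E_q[\log(r/a)]$.
\end{proof}

\section{Proof of the Chance Level Theorem}\label{app:chance}

\begin{proof}[Proof of Theorem~\ref{thm:chance}]
Let $t=1/(1+e^\delta)$ and
\begin{equation}
a=\Big(1-t,\frac{t}{n-1},\dots,\frac{t}{n-1}\Big),\qquad
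b=\Big(t,\frac{1-t}{n-1},\dots,\frac{1-t}{n-1}\Big).
\end{equation}
Then $|\log(a(y)/b(y))|=\delta$ for all $y$, and $H(b)-H(a)=\tanh(\delta/2)\log(n-1)$.

In problem $0$, all sensors have distribution $b$. In problem $j\in\{1,\dots,K\}$, sensor $j$ is replaced by $a$. Write $M_j$ and $q^j_s$ for the corresponding values and minimizers in \eqref{eq:M}. Applying \eqref{eq:swap} in both directions gives $|M_j-M_0|\le\beta\delta$. By \eqref{eq:envelope}, for any values of the other coordinates of $s$,
\begin{equation}
\int_0^S\big(q^j_s(j)-q^0_s(j)\big)\,ds_j\le2\beta\delta.
\end{equation}
The integrand is Lebesgue measurable on $\mathbb R^K$, because concave functions are differentiable almost everywhere. Average over $s\in[0,S]^K$ and over $j$. Since $\sum_jq^0_s(j)=1$, the average of $q^j_s(j)$ is at most $1/K+2\beta\delta/S$. Some pair $(j,s)$ is no larger than this average.
\end{proof}

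\paragraph{Stationary points.}
Suppose that $\Psi[q]$ and $q(u,z)$ are continuously differentiable in some variational parameters. Suppose also that the planner returns a stationary point whose parameters are locally Lipschitz in the sensing problem. Define $M_p(s)$ as the value of the expression in \eqref{eq:M} at that point. The chain rule and stationarity give, almost everywhere along any segment,
\begin{equation}
dM=-\sum_uq^*(u)\,ds_u-\beta\sum_{u,z}q^*(u,z)\,d\log p_u(z).
\end{equation}
This yields \eqref{eq:envelope}. Along $p^\tau=(1-\tau)p+\tau r$, with $\lambda_u=\exp(-D_\infty[p_u,r_u])$, we have
\begin{equation}
-\frac{d}{d\tau}\log p_u^\tau(z)\le\frac{1-\lambda_u}{1-\tau+\tau\lambda_u}.
\end{equation}
The right side is nonnegative and integrates to $D_\infty[p_u,r_u]$ over $[0,1]$. Hence \eqref{eq:swap} holds with $q^p_s(u)$ replaced by its maximum along the segment. This suffices for Lemma~\ref{lem:loop}, where the concentration is uniform in $\tau$, and for Theorem~\ref{thm:chance}, where only one sensor changes.

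\section{Proof of the Required Weight Theorem}\label{app:weight}

\subsection{Arbitrary schemes}

By Theorem~\ref{thm:exact}, the weight $\log(n/\varepsilon)$ suffices for large $n$. Dropping $h(t)$ from \eqref{eq:Delta} gives $\Delta_\beta(n)\ge\psi_\beta(\log(n-1))$. This tends to infinity if $\beta\le b\log n$ for a constant $b<1$, which proves \eqref{eq:wa}.

\subsection{The standard scheme}

Let $\beta>1$ and $\gamma=1/(\beta-1)$. For a sensor $a$, put $\Lambda(s)=\log\sum_ya(y)^{1+s}$. Then
\begin{equation}
\min_q\{\beta D[q,a]+H(q)\}=\frac1\gamma\min_q\sum_yq(y)\log\frac{q(y)}{a(y)^{1+\gamma}}=-\frac{\Lambda(\gamma)}{\gamma}.
\end{equation}
Since $\Lambda'(0)=-H(a)$, we get $G-V=\Lambda(\gamma)/\gamma-\Lambda'(0)$. This is nonnegative and vanishes at the uniform distribution. The sensors vary independently, so $\dist=\sup_a(G-V)$, which is nonincreasing in $\beta$.

For any distribution $b$ on $n$ points, the standard deviation of $-\log b(y)$ under $b$ is at most $\frac12\log n+1$ (see \citealp{reeb2015}, for a sharp bound). Indeed, its truncation at $\log n$ has standard deviation at most $\frac12\log n$. The remainder has second moment
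\begin{equation}
\sum_{y:\,b(y)<1/n}b(y)\log^2\big(nb(y)\big)\le\max_{0<v\le1}v\log^2v=4/e^2<1.
\end{equation}
Applying this to $b\propto a^{1+s}$ gives $\Lambda''(s)\le(\frac12\log n+1)^2$ for $s\ge0$. Taylor's theorem now gives the upper bound in
\begin{equation}\label{eq:renyi}
\frac1\gamma\log\cosh\Big(\frac\gamma2\log(n-1)\Big)\le\dist\le\frac\gamma2\Big(\frac12\log n+1\Big)^2.
\end{equation}
The lower bound is the value of $G-V$ at $a=(\frac12,\frac1{2(n-1)},\dots,\frac1{2(n-1)})$. For $\gamma=c/(\log n)^2$, both bounds tend to $c/8$. This proves \eqref{eq:wb}.

\subsection{Fixed priors}

\emph{Upper bound.} We use Lemma~2 of \citet{acharya2017} with exponent $0.1$. For each fixed $\eta\in(0,1)$, it provides an entropy estimator $\hat H(y_1,\dots,y_k)$ with $k=\Theta(n/\log n)$ and two properties. Its absolute bias is at most $\eta$ for every distribution on $n$ points, and changing one sample changes it by $O(k^{-0.9})$. The exponential moment form of the bounded differences inequality gives
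\begin{equation}
0\le\log E[e^{-\hat H}]+E[\hat H]\le O(k^{-0.8}).
\end{equation}
Hence $f=e^{-\hat H}$ in \eqref{eq:fixed} has distortion at most $2\eta+o(1)$. Take $\eta=\min(\varepsilon,1)/3$.

\emph{Lower bound.} Suppose that a fixed prior on $k$ copies has distortion at most $\varepsilon$. For $u=1$, the sum in \eqref{eq:fixed} is a homogeneous polynomial $P$ of degree $k$ in the sensor probabilities, with nonnegative coefficients. Holding the other sensors fixed shows that $\log P+H$ stays in an interval of length $2\varepsilon$. After rescaling $P$, and by continuity,
\begin{equation}\label{eq:poly}
e^{-2\varepsilon-H(a)}\le P(a)\le e^{-H(a)}
\end{equation}
on the closed simplex.

For $\xi\in[0,\infty)^n$ with sum $N$, define
\begin{equation}
g(\xi)=e^{-N}\sum_{m\ge k}\frac{N^{m-k}}{m!}P(\xi)
=\Pr\big(\mathrm{Poisson}(N)\ge k\big)\,P(\xi/N),
\end{equation}
where the second expression applies when $N>0$. Then $0\le g\le1$. Fix all coordinates but one, denoted $\zeta$. The entire function $e^\zeta g(\zeta)$ has nonnegative Taylor coefficients, so for complex $\zeta$,
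\begin{equation}
|g(\zeta)|\le|e^{-\zeta}|\,e^{|\zeta|}g(|\zeta|)\le e^{2|\zeta|}.
\end{equation}
Cauchy's estimate on the circle of radius $j/2$ bounds the $j$-th Taylor coefficient of $g$ by $(2e/j)^j$ in absolute value.

Take $Z$ and $Z'$ from Lemma~\ref{lem:moments} below, with $A=e^{4\varepsilon+12}$ and $d=\lceil3\log_2n\rceil$, and put $c=1/(8eAd)$. The variables $cZ$ and $cZ'$ lie in $[0,d/(4e)]$ and share their first $d$ moments. Replacing one by the other in a single coordinate therefore changes the expectation of $g$ by at most
\begin{equation}
\sum_{j>d}\Big(\frac{2e}{j}\cdot\frac{d}{4e}\Big)^j\le2^{-d}\le n^{-3}.
\end{equation}
Let $\xi$ and $\xi'$ consist of $n$ independent copies of $cZ$ and $cZ'$, respectively. Replacing the coordinates one at a time gives
\begin{equation}\label{eq:hybrid}
\big|E[g(\xi)]-E[g(\xi')]\big|\le n^{-2}.
\end{equation}

Now suppose that $k\le cn/4$. Put $\nu=E[Z\log Z]$ and $\nu'=E[Z'\log Z']$, so that $\nu\ge0$ and $\nu'\ge\nu+2\varepsilon+1$. Both $Z$ and $|Z\log Z|$ are bounded by a power of $\log n$. By Hoeffding's inequality, their empirical means are within $n^{-1/4}$ of their expectations with probability $1-o(1/n)$. On this event, $N\ge cn/2\ge2k$ and $N\to\infty$, so the Poisson probability in $g$ tends to one. On the same event,
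\begin{equation}
H(\xi/N)=\log\sum_iZ_i-\frac{\sum_iZ_i\log Z_i}{\sum_iZ_i}=\log n-\nu+o(1).
\end{equation}
The corresponding statements hold for $\xi'$. By \eqref{eq:poly} and $0\le g\le1$,
\begin{equation}
nE[g(\xi)]\le(1+o(1))e^{\nu},\qquad
nE[g(\xi')]\ge(1-o(1))e^{\nu+1}.
\end{equation}
This contradicts \eqref{eq:hybrid} for large $n$. Hence $k>cn/4=\Omega(n/\log n)$, which proves \eqref{eq:wc}. \qed

\begin{Lemma}[Matching moments]\label{lem:moments}
For $A\ge1$ and an integer $d\ge2$, there are random variables $Z,Z'\in[0,2Ad^2]$ with mean one and equal moments up to order $d$, such that
\begin{equation}
E[Z'\log Z']-E[Z\log Z]\ge\tfrac12\log A-5.
\end{equation}
\end{Lemma}

\begin{proof}
The Fej\'er kernel $\kappa(\omega)=\sin^2(d\omega/2)/(d\sin^2(\omega/2))$ is a nonnegative trigonometric polynomial of degree $d-1$, with mean one and $\kappa(0)=d$. Consider the two grids $\omega=\pi j/d$ and $\omega=\pi(j-\frac12)/d$, where $-d<j\le d$. Averaging over either grid gives the exact mean of any trigonometric polynomial of degree below $2d$. Thus the weights $\kappa(\omega)/(2d)$ define a probability distribution on each grid.

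Let $X$ and $X'$ be the values of $1+Ad^2\sin^2(\omega/2)$ under these two distributions. This function is a trigonometric polynomial of degree one, so $X$ and $X'$ share their first $d$ moments.

We use $|\omega|/\pi\le|\sin(\omega/2)|\le|\omega|/2$ for $|\omega|\le\pi$. On the second grid, it gives $X'\ge A/4$. On the first grid, the point $j=0$ has weight $\frac12$ and $X=1$. Each point $j\ne0$ has weight at most $1/(2j^2)$ and $X\le4Aj^2$. Therefore
\begin{equation}
E[\log X]\le\tfrac12\log(4A)+2\sum_{j\ge1}\frac{\log j}{j^2}\le\tfrac12\log(4A)+2,
\end{equation}
and $E[\log X']-E[\log X]\ge\frac12\log A-5$.

Given $X$, let $Z=X$ with probability $1/X$ and $Z=0$ otherwise. Define $Z'$ likewise. Then $E[Z^m]=E[X^{m-1}]$ for $m\ge1$ and $E[Z\log Z]=E[\log X]$, which gives all the claims.
\end{proof}

\section{Proof of the Threshold Theorem}\label{app:general}

Let $\mu=\hat p(x_*)=\min_x\hat p(x)\le\frac12$.

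\subsection{The lower bound}

Let $\theta$ be independent of everything else. Let $y$ be uniform in state $x_*$ and constant in every other state. Let $a$ be the rollout whose state distribution is $\hat p$ conditioned on $x\ne x_*$. Let $b$ be the mixture that follows $a$ with probability $\lambda$ and goes to $x_*$ otherwise. Then
\begin{equation}
G(a)=-\log(1-\mu)\le\log2,\qquad G(b)\ge(1-\lambda)L-h(\lambda).
\end{equation}
Perturb $a$ to give $x_*$ a small positive probability, and define $b$ by the same mixture. The supports now agree, and $D_\infty[a,b]\le-\log\lambda$. Apply Lemma~\ref{lem:loop} with $(p_1,p_2)=(a,b)$ and $(r_1,r_2)=(b,a)$, and let the perturbation vanish. This gives
$\dist\ge(1-\lambda)L+\beta\log\lambda-2\log2$. Maximizing over $\lambda$ proves \eqref{eq:genlow}.

\subsection{The pessimistic scheme}

By Lemma~\ref{lem:local}, including the lower semicontinuity of $V$, it suffices to bound \eqref{eq:gap} for positive $a$. We exhibit a suitable $q$. For $0<\eta<1$, put
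\begin{equation}
g(z)=\log\frac{a(x)}{\hat p(x)}-\log\Big((1-\eta)a(y|x,\theta)+\frac\eta n\Big).
\end{equation}
Gibbs' inequality gives, for every $r$,
\begin{equation}\label{eq:linearize}
G(r)\le D[r(x),a(x)]+E_r[g].
\end{equation}
Moreover,
\begin{equation}
0\le G(a)\le E_a[g]\le G(a)-\log(1-\eta),\qquad g(z)\le L-\log\eta+\log a(x).
\end{equation}

Let $C_0=L+1-\log\eta$ and $B=\max\{\beta,C_0-E_a[g]\}$, and define
\begin{equation}
w(z)=B+E_a[g]-g(z),\qquad q(z)=a(z)w(z)/B,\qquad\lambda=\beta/B\le1.
\end{equation}
Then $w(z)\ge1-\log a(x)$ and $E_a[w]=B$, so $q$ is a distribution. For positive $r$, write $t(z)=r(z)/a(z)$ and $t_x=r(x)/a(x)=E_a[t|x]$. The function $\rho_\lambda(t)=t-\lambda-\lambda\log(t/\lambda)$ is convex and nonnegative. Substituting $g=B+E_a[g]-w$ into \eqref{eq:linearize} gives
\begin{equation}\label{eq:master}
G(r)+\beta E_q[\log t]\le E_a[g]+\psi_\beta(B)+R,
\end{equation}
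where $R=E_a[t_x\log t_x-w\rho_\lambda(t)]$.

Since $t_x\le1/a(x)$, we have $w\ge1+\log_+t_x$, where $\log_+=\max\{\log,0\}$. Jensen's inequality conditional on $x$ yields
\begin{equation}\label{eq:R}
R\le\sum_xa(x)\big(t_x\log t_x-(1+\log_+t_x)\rho_\lambda(t_x)\big).
\end{equation}
For all $\tau>0$,
\begin{equation}\label{eq:scalar}
\tau\log\tau-(1+\log_+\tau)\rho_1(\tau)\le\tau-1.
\end{equation}
Indeed, with $v=\log\tau$, this is equivalent to $v+v^2/2\le e^v-1$ for $v\ge0$, and to $v/2\le\tanh(v/2)$ for $v\le0$.

If $\lambda=1$, then \eqref{eq:R} and \eqref{eq:scalar} give $R\le0$. If $\lambda<1$, the terms of \eqref{eq:R} with $t_x\le1$ are nonpositive. For $t_x>1$, we have $\rho_\lambda(t_x)\ge\rho_1(t_x)$, because $\partial\rho_\lambda(t_x)/\partial\lambda=-\log(t_x/\lambda)<0$. Hence $R\le\sum_{x:\,t_x>1}a(x)(t_x-1)\le1$.

The function $\psi_\beta$ is nondecreasing and $1$-Lipschitz, and $B\le\max\{\beta,C_0\}$. With $\eta=\frac12$, \eqref{eq:master} therefore gives
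\begin{equation}
V(a)-G(a)\le\log2+\psi_\beta(L+1+\log2)+1\le\psi_\beta(L)+4.
\end{equation}
If $\beta\ge L+2$, take $\eta=e^{L+1-\beta}\le1/e$ instead. Then $C_0=B=\beta$ and $\lambda=1$, so $V(a)-G(a)\le-\log(1-\eta)\le2\eta$.

\subsection{The standard scheme at weight one}

Minimizing successively over $q(y|x,\theta)$, $q(\theta|x)$ and $q(x)$ gives
\begin{equation}
e^{-V(a)}=\Big(\sum_x\sqrt{a(x)\hat p(x)m(x)}\Big)^2,\qquad
m(x)=\sum_\theta\max_ya(y,\theta|x)\le1,
\end{equation}
where sums run over the support of $a$. Put $L_1=-\log\mu$ and $J=L-G(a)$. Then $J$ is the sum of the two nonnegative quantities $L_1-D[a(x),\hat p(x)]$ and $\log n-H_a(y|x,\theta)$. We bound $e^{-V(a)}$ in two ways.

First, Fano's inequality gives $H_a(y|x,\theta)\le\log2+(1-E_a[m])\log n$. By the Cauchy--Schwarz inequality,
\begin{equation}
e^{-V(a)}\le E_a[m]\le\frac{J+1}{\log n}.
\end{equation}

Second, $\ell(x)=\log\big(\hat p(x)/(\mu a(x))\big)$ is nonnegative and has mean at most $J$ under $a$. The set where $\ell\ge L_1/2$ thus has probability at most $2J/L_1$. Outside that set, $\hat p(x)\le e^{-L_1/2}a(x)$. Splitting the sum accordingly and using $m\le1$ gives
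\begin{equation}
e^{-V(a)}\le\Big(\sqrt{2J/L_1}+e^{-L_1/4}\Big)^2\le\frac{4(J+1)}{L_1}.
\end{equation}

One of $\log n$ and $L_1$ is at least $L/2$. Hence $e^{-V(a)}\le8(J+1)/L\le8e^J/L$. Since $L\ge\log4>1$,
\begin{equation}
0\le G(a)-V(a)\le L-\log L+\log8\le\psi_1(L)+4.
\end{equation}
Lemma~\ref{lem:local} completes the proof of Theorem~\ref{thm:general}. \qed

\end{document}
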